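# A Poisson Law for the Smallest Algebraic Models of Noisy Numerical Data

Claude

*Autonomous unpublished manuscript*

**Algebraic learning looks for a model with few atoms that classifies every training example correctly. It estimates no probabilities, yet the number of atoms that a test example misses is used as a measure of confidence. Here we determine what this number measures. We take a fixed number $d\ge2$ of numerical features with any bounded density, labels with any conditional probability $\eta(x)$, and a sample size $m$ tending to infinity. Atoms are then axis-parallel boxes. We prove that the smallest model has $(H+o(1))\,m/((d-1)\ln\ln m)$ atoms, where $H$ is the conditional entropy of the label, and that greedy covering attains this size. In every model of this size, the number of misses at a test point with $\eta(x)>0$ is asymptotically Poisson with mean $-\ln\eta(x)$. One such model has the limiting error of the nearest neighbour rule. Several such models of the same training set, built from atoms of different widths, are asymptotically independent given the value of $\eta$. A vote of slowly more of them fits every training label and converges to the Bayes error.**

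## 1 Introduction

Algebraic Machine Learning, introduced by Martin-Maroto and de Polavieja [1], describes a class by a set of atoms in a semilattice. An example belongs to the class if it contains all of these atoms. Learning consists in satisfying the training examples with as few atoms as possible.

Their experiments on handwritten digits raised questions that their compression bound does not answer. Mislabelled examples seemed to do little harm, and they suggested that such examples are isolated in atoms of their own. A vote among ten atomizations lowered the error from $4.0\%$ to $1.07\%$. Counting the atoms that an example *misses*, and comparing the count with a cut-off, did better still. Later work also classifies by counting misses [2, 3]. But training only distinguishes zero misses from at least one, so it is unclear why the count should mean anything.

We show that, for numerical features, minimality forces the count to follow a universal law. Let $\eta(x)$ be the probability that $x$ has a positive label. With a fixed number $d\ge 2$ of features, a bounded density and a large sample, every model of nearly minimal size satisfies
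$$
\text{misses at }x\ \approx\ \mathrm{Poisson}\bigl(-\ln\eta(x)\bigr)\qquad\text{where }\eta(x)>0 .
$$
This is **Theorem 8**. It needs no smoothness of $\eta$ and no assumption on how the model was found. We also find the asymptotic size of the smallest model (**Theorem 4**). Finally, we give a polynomial-time vote of atomizations that reproduces all the noisy labels and reaches the Bayes error (**Theorem 9**).

The closest earlier results concern other hypothesis classes. Manoj and Srebro [4] showed that the shortest program fitting labels flipped at rate $\xi$ has limiting error $2\xi(1-\xi)$. Harel et al. [5] proved the same for minimal deep threshold networks. Both proofs build a pseudorandom object inside the hypothesis, and both describe the error of a binary prediction. Our models are plain unions of boxes, the rule sets of classical rule learning. For them we obtain the whole distribution of the number of rules that fire, under arbitrary label noise.

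## 2 The embedding

### 2.1 A toy problem

Take points uniform in the unit square, call those in some fixed region positive, and flip each label with probability $0.1$. We must cover the negative examples by rectangles that contain no positive example.

Our results give the following limits. A smallest cover has about $0.325\,m/\ln\ln m$ rectangles. A new point lies in a Poisson number of them, with mean $\ln(10/9)$ inside the region and $\ln 10$ outside. The cover therefore disagrees with the true region on $10\%$ of the square, so the mislabels are not isolated. A majority of eleven suitably chosen covers of the same examples, each of nearly minimal size, disagrees with the region on about $0.03\%$ of the square.

### 2.2 Atoms as boxes

An example is a point $x\in\Omega=[0,1)^d$. Numerical features are embedded with ordered constants, as in [2, 3]. We allow constants for all the statements $x_j\le t$, $x_j<t$, $x_j\ge t$ and $x_j>t$. A given model uses finitely many of them. The term of $x$ merges the constants that are true of $x$.

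An atom of the class is absent from this term exactly when all its feature constants are false of $x$. The points that miss an atom thus form a *box*, meaning a product of intervals, and every box arises in this way. We identify each atom with its box.

A *model* $M$ is a finite set of boxes. Its number of misses at $x$ is
$$
N_M(x)=\#\{B\in M: x\in B\},
$$
and it classifies $x$ as positive when $N_M(x)=0$.

### 2.3 Training data and small models

The following assumptions hold throughout.

- The dimension $d\ge2$ and the law of $(X,Y)\in\Omega\times\{0,1\}$ are fixed.
- $X$ has a density $f$, bounded by a constant $\bar f$.
- The training set $R$ consists of $m$ independent copies $(X_i,Y_i)$ of $(X,Y)$, and $m\to\infty$.

The function $\eta(x)=P(Y=1\mid X=x)$ is arbitrary. With $h$ the binary entropy in nats, put
$$
H=\int h(\eta)\,f,\qquad L=(d-1)\ln\ln m .
$$
A model *fits* $R$ if $N_M(X_i)=0$ exactly for the positive examples. Fix any sequence $\delta_m\to0$. We call a model *small* if it fits $R$ and has at most $(H+\delta_m)\,m/L$ atoms.

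## 3 Analysis of small models

### 3.1 Size measures entropy

Let $Z_m$ be the least number of atoms in a model that fits $R$. **Theorem 4** shows that, in probability,
$$
\frac{Z_m\,L}{m}\longrightarrow H. \tag{1}
$$
The same limit holds for greedy covering (**Algorithm 1**), although finding the exact minimum is NP-hard in the worst case [6]. So if $\delta_m$ decreases slowly enough, all minimal models and all greedy models are small with high probability.

### 3.2 Compression and error

Write $\kappa=m/\#M$ for the compression rate of [1]. Fix $\beta\ge H$. By **Theorem 4**, with high probability every fitting model with $L/\kappa\le\beta$ has a test error satisfying
$$
\Bigl|\,\mathrm{err}(M)-\int2\eta(1-\eta)f\,\Bigr|\le2\sqrt{\beta-H}+o(1). \tag{2}
$$
Maximal compression therefore leads to the Cover–Hart error of the nearest neighbour rule [7].

### 3.3 The law of the misses

For $0<u\le1$ let
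$$
\rho_k(u)=u\,\frac{(-\ln u)^k}{k!},
$$
and put $\rho_k(0)=0$. Fix a measurable region $A\subseteq\{\eta>0\}$ and an integer $k\ge0$. **Theorem 8** shows that, with high probability, all small models satisfy
$$
\int_A\mathbf 1\{N_M=k\}\,f=\int_A\rho_k(\eta)\,f+o(1). \tag{3}
$$
Hence the choice among small models, for instance by algebraic freedom, does not affect the limit.

The proof uses the fact that a small model is barely large enough to store the labels. Almost none of its atoms can be predicted from the others. On the other hand, boxes that sample a given set unevenly are rare, and hence predictable. So almost every atom samples the overlap pattern of the others evenly. This yields the identity that characterizes the Poisson distribution.

### 3.4 Combining atomizations

Suppose $M_1,\dots,M_K$ are small models of the same training set, and the first sides of their boxes have lengths in well-separated ranges. Then their miss counts behave as independent Poisson variables, in the sense of (3). **Algorithm 2** builds such models.

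Let $\hat\eta(x)$ be the fraction of these models that accept $x$. **Theorem 9** gives
$$
\int(\hat\eta-\eta)^2f=\frac1K\int\eta(1-\eta)f+o(1). \tag{4}
$$
The majority vote is thus within $K^{-1/2}+o(1)$ of the Bayes error. One may instead pool the atoms and count misses. The cut-off $K\ln2$ then reaches the Bayes error when first $m$ and then $K$ tend to infinity.

## 4 Discussion

For numerical features, minimizing the number of atoms recovers quantities that are usually obtained by minimizing a loss. The size of the model gives the conditional entropy, and the Poisson parameter of its misses gives the log-probability of the class. A single small model reproduces the label noise on new points. Several separated models average it out.

The hypothesis $d\ge2$ is necessary. On a line, a smallest model has one interval for each run of negative examples, so no point has two misses. The bounded domain is less important. Increasing changes of each coordinate preserve boxes, so (1)–(3) also hold for finite mixtures of nondegenerate Gaussians.

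The results are limits on the scale $\ln\ln m$ and do not predict performance at practical sample sizes. They do not cover growing dimension or the binary pixels of [1]. We also do not know whether Sparse Crossing, the algorithm of [1], finds small models, or whether independent runs of a learner can replace the separation of widths.

Several ingredients come from other areas.

- The digit-by-digit exposure in Theorem 1 is due to Chen, Pach, Szegedy and Tardos [8]. Jin, Kwan and Lichev [9] extended it to higher dimensions. Theorem 1 uses it to count, with the sharp constant, how many points of one set a box can hold while avoiding another set.
- The $\ln\ln$ scale is familiar from $\varepsilon$-nets for boxes [10, 11].
- The charging argument for greedy covering is standard [12].
- Theorem 3 is a likelihood form of the Occam argument [13], in the spirit of [4].
- The Poisson identity in Theorem 7 is that of the Stein–Chen method [14].

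Consistent interpolating rules of other kinds are known [15]. Averaging interpolators has also been proposed as the reason that random forests work [16].

## Appendix A. Notation

We write $|A|$ for Lebesgue measure and $\#A$ for cardinality. Integrals are over $\Omega$ with Lebesgue measure unless a domain is shown. Inequalities are meant for large $m$, and "w.h.p." means outside an event whose probability tends to $0$. Put
$$
\ell=\lceil\log_2m\rceil,\qquad s=\lceil\sqrt\ell\,\rceil,\qquad q=2^{\lceil\log_2L\rceil}.
$$
Thus $\ell^{d-1}=e^{L+O(1)}$ and $L^{O(1)}=\ell^{o(1)}$.

A classifier $\hat y:\Omega\to\{0,1\}$ has error $\int(\eta+(1-2\eta)\hat y)f$. The Bayes error is $\mathrm{err}^*=\int\min(\eta,1-\eta)f$.

A *window* is an interval $W=[a,b]\subseteq[0,\ell/(2d)]$ with integer ends and $b-a\ge\ell/L$. A box has *width in $W$* if its first side has length in $[2^{-b},2^{-a}]$. Models $M_1,\dots,M_K$ are *separated* if either $K=1$, or the atoms of each $M_j$ have width in a window $[a_j,b_j]$, with $a_{j+1}\ge b_j+2s$.

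A *thin family* is a nonrandom set $\Psi=\Psi_m$ of $e^{o(m)}$ measurable functions $\Omega\to[-1,1]$.

We write $F\simeq F'$ if, for every fixed $\varepsilon>0$, w.h.p. $|F-F'|\le\varepsilon$ holds simultaneously for all the small models and test functions under consideration.

We use two published results.

**Suen's inequality** [17, Theorem 2]. Let finitely many indicators $I_\alpha$ be indexed by the vertices of a graph. Suppose that disjoint subfamilies with no edge between them are independent. Put
$$
\mu=\sum_\alpha EI_\alpha,\qquad \Delta=\sum_{\text{edges }\alpha\beta}EI_\alpha I_\beta,\qquad \delta=\max_\alpha\sum_{\beta\sim\alpha}EI_\beta .
$$
Then $P(\sum I_\alpha=0)\le\exp(-\mu+\Delta e^{2\delta})$.

**The strong density theorem** [18, Chapter IV]. Let $G\subseteq\mathbb R^d$ be measurable. For almost every $x\in G$, we have $|G\cap B|/|B|\to1$ as the diameter of a nondegenerate closed box $B\ni x$ tends to $0$.

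## Appendix B. Theorems

### B.1 The size of the smallest model

**Theorem 1.** *Let $V$ consist of $n=\lceil2\bar fm\rceil$ independent uniform points of $\Omega$. Fix $0<\varepsilon<1/d$, $A\ge1$ and an integer $r\ge0$. W.h.p. the following holds for every window $W$, all disjoint $U,P\subseteq V$ with $\#U\ge n/L^2$, and every integer $1\le k\le AL$ with*
$$
k\ln(1+\#P/\#U)\le(1-\varepsilon)L .
$$
*Some box with width in $W$, lying inside a dyadic cube of side $2^{-r}$, contains $k$ points of $U$ and no point of $P$.*

*Proof.* Choose the integer $\ell'$ so that $D=n2^{-\ell'}$ lies in $[L^6,2L^6)$. Let $\sigma$ be the least integer with $2^\sigma\ge L^{20}$.

*Tubes.* A *step* is a positive multiple $i$ of $\sigma$ with $i\le\ell/(2d)$. A *shape* at step $i$ is a vector $(i,j_2,\dots,j_d)$ with sum $\ell'$, in which $j_2,\dots,j_{d-1}$ are positive multiples of $\sigma$ not exceeding $\ell/(2d)$. Each step has
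$$
g=\lfloor\ell/(2d\sigma)\rfloor^{d-2}=\ell^{d-2-o(1)}
$$
shapes. A shape partitions $\Omega$ into $2^{\ell'}$ dyadic boxes with sides $2^{-i},2^{-j_2},\dots,2^{-j_d}$, which we call *tubes*. All the exponents exceed $r$, so each tube lies in a dyadic cube of side $2^{-r}$.

Let $\mathcal G_i$ record, for every point of $V$, the first $i$ binary digits of its first coordinate and all its other coordinates. It determines which points lie in each tube of step $i$.

Call a tube *clean* if it has at most $2D$ points of $V$, and no two of them agree in the first $j_c+\sigma$ digits of any coordinate $c\ge2$. A clean tube shares at most one point with any other tube of the same step. Indeed, a different shape has $j'_c\ge j_c+\sigma$ for some $c\ge2$.

Fix a point and a shape. By Chebyshev's inequality and a count of pairs, the tube of this point is unclean with probability $O(1/D)+O(D^22^{-\sigma})=O(L^{-6})$.

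Call a shape *good* if its unclean tubes hold at most $n/L^4$ points. Call a step *good* if at least half of its shapes are good. Whether step $i$ is good is determined by $\mathcal G_i$. By Markov's inequality, used twice, a step is bad with probability $O(L^{-2})$.

Every window $[a,b]$ has at least $J=\ell/(2L\sigma)$ steps with $a\le i\le b-\sigma$. By Markov's inequality again, w.h.p. there are fewer than $J/2$ bad steps altogether. Call this event $\mathcal E$. It does not depend on $U$ or $P$.

*Rich tubes.* Fix $W$, $k$ and the index sets of $U$ and $P$. Put $\theta=\#U/(\#U+\#P)$, so that $\theta^k\ge e^{-(1-\varepsilon)L}$. For a tube $T$, let $u_T$ and $t_T$ count its points in $U$ and in $U\cup P$. Call $T$ *rich* if it is clean, $u_T\ge L^2$ and $u_T\ge(1-1/L)\theta t_T$.

In a good shape, the tubes failing these three conditions hold at most
$$
n/L^4,\qquad L^22^{\ell'}\le n/L^4,\qquad(1-1/L)\#U
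$$
points of $U$, respectively. So at least $\#U/(2L)$ points of $U$ lie in rich tubes. Each rich tube has fewer than $4L^6$ points. A good step therefore has at least $gn/(16L^9)$ rich tubes.

*One step.* Condition on $\mathcal G_i$ for a good step with $a\le i\le b-\sigma$. The next $\sigma$ digits of the first coordinates give the points independent uniform marks in $\{0,\dots,2^\sigma-1\}$.

A rich tube *succeeds* if its points in $U\cup P$ have distinct marks and the $k$ smallest marks belong to $U$. In that case an initial part of the tube is the required box, because its first side has length between $2^{-i-\sigma}$ and $2^{-i}$.

The marks are distinct with probability at least $1/2$, and their order is then uniform. So a rich tube succeeds with probability at least
$$
\frac12\Bigl(\frac{u_T-k}{t_T}\Bigr)^k\ge\frac12\,\theta^k\bigl[(1-1/L)(1-A/L)\bigr]^{AL}\ge\pi:=e^{-(1-\varepsilon/2)L}.
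$$
Thin the successes with independent coins so that each has probability exactly $\pi$.

Join two rich tubes if they share a point. This is a dependency graph of degree at most $2Dg$. Given the mark of the shared point, two adjacent events are independent, and each has probability at most $2^\sigma\pi$. Their joint probability is therefore at most $2^\sigma\pi^2$. In Suen's inequality, both $\delta$ and $\Delta/\mu$ are at most
$$
2^{\sigma+1}Dg\pi\le\ell^{-1+(d-1)\varepsilon/2+o(1)}\longrightarrow0 .
$$
So the conditional probability that no tube succeeds is at most $e^{-\mu_0/2}$, where $\mu_0=gn\pi/(16L^9)$.

*All steps.* Let $F_i$ be the event that no rich tube of step $i$ succeeds, before thinning. It is determined by $\mathcal G_{i+\sigma}$. Successive conditioning over the steps with $a\le i\le b-\sigma$ gives
$$
E\prod_i\mathbf 1_{F_i}\exp\bigl(\tfrac12\mu_0\mathbf 1\{i\text{ is good}\}\bigr)\le1 .
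$$
Hence the probability that $\mathcal E$ holds and all these steps fail is at most
$$
e^{-J\mu_0/4}=\exp\bigl(-n\,e^{\varepsilon L/2-o(L)}\bigr).
$$
A union bound over the at most $\ell^2\,3^nAL$ choices of $W,U,P,k$ finishes the proof. ∎

To count models we round their boxes. Let $B=I_1\times\dots\times I_d$. For $j=1,\dots,d$ in turn, let the *level* $i_j$ be the largest integer with $|I_j|\le2^{-i_j}$ and $i_1+\dots+i_j\le\ell$. Divide the $j$th axis into half-open cells of length $2^{-i_j}/q$.

The *code* of $B$ lists its levels and the cells containing the endpoints of each $I_j$. An endpoint equal to $1$ is assigned to the last cell. The code of a model is the multiset of the codes of its atoms.

Let $I_j^-$ be the union of the cells strictly between the two endpoint cells. Let $I_j^+$ also include the endpoint cells. Their products $B^-\subseteq B\subseteq B^+$ depend only on the code. Put $\nu(B)=2^{-(i_1+\dots+i_d)}\ge2^{-\ell}$. Then
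$$
|B|\le\nu(B),\qquad|B\setminus B^-|\le2d\,\nu(B)/q .
$$
If $\nu(B)>2^{-\ell}$, then $|I_j|>2^{-i_j-1}$ for every $j$, and so $|B|>2^{-d}\nu(B)$.

**Theorem 2.** *(i) At most $m\ell^{d-2}L^{O(1)}$ codes of boxes have a given first level $i_1$. For fixed $\beta>0$, the models with at most $(\beta+o(1))m/L$ atoms have at most $e^{\beta m+o(m)}$ different codes.*

*(ii) If $\#M=O(m/L)$, then $\bigl|\bigcup_{B\in M}B^+\setminus\bigcup_{B\in M}B^-\bigr|=O(1/L)$.*

*Proof.* (i) Given $i_1$, at most $(\ell+1)^{d-2}$ level vectors have sum $t$. Each has at most $2^t(2q^2)^d$ codes. Summing over $t\le\ell$ gives the first claim.

In total there are $n_0\le me^{L+o(L)}$ codes of boxes. The number of multisets of at most $z$ of them is
$$
\binom{n_0+z}{z}\le\bigl(e(n_0+z)/z\bigr)^z, \tag{B.1}
$$
which gives the second claim.

(ii) The boxes $B^+$ with $\nu(B)=2^{-\ell}$ have total volume $O(\#M/m)=O(1/L)$. Every other $B^+$ lies in the concentric dilate of $B^-$ by a common factor $\lambda=1+O(1/q)$.

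Dilating finitely many intervals by $\lambda$ about their centres multiplies the measure of their union by at most $\lambda$. This is because each dilated interval stays inside the dilate of its connected component. Apply this fact along each axis in turn, using Fubini's theorem. The union of the boxes gains at most $\lambda^d-1=O(1/L)$ in volume. ∎

**Theorem 3.** *Fix $\beta\ge0$. Let $\mathcal M$ be a nonrandom family of models with $O(m/L)$ atoms each and at most $e^{\beta m+o(m)}$ different codes.*

*(i) If $\beta<H$, then w.h.p. no member of $\mathcal M$ fits $R$.*

*(ii) If $\beta\ge H$, $\Psi$ is thin and $\varepsilon>0$, then w.h.p. every fitting $M\in\mathcal M$ and every $\psi\in\Psi$ satisfy*
$$
\Bigl|\int\psi\,(\mathbf 1\{N_M=0\}-\eta)f\Bigr|\le2\sqrt{\beta-H}+\varepsilon .
$$

*Proof.* For (i), take $\Psi=\{0\}$. Fix $t\in[-1,1]$ and $\gamma>0$. Write $p(1\mid x)=\eta(x)$ and $p(0\mid x)=1-\eta(x)$. Define
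$$
w(x,y)=\frac{e^{t\psi(x)(y-\eta(x))}}{\max\{p(y\mid x),\tau\}} .
$$
The exponent has mean zero. So for a small enough fixed $\tau>0$ we have $E\ln w(X,Y)\ge H-\gamma$ for all $\psi$. Since $\ln w$ is bounded, Hoeffding's inequality shows that w.h.p.
$$
\prod_iw(X_i,Y_i)\ge e^{(H-2\gamma)m}\quad\text{for all }\psi\in\Psi .
$$

Put $c(x,1)=\mathbf 1\{x\notin\bigcup B^-\}$ and $c(x,0)=\mathbf 1\{x\in\bigcup B^+\}$. This function depends only on the code of $M$. By Markov's inequality and a union bound, w.h.p.
$$
\prod_i(cw)(X_i,Y_i)\le e^{(\beta+\gamma)m}\,(E\,cw)^m
$$
for all codes and all $\psi$. If $M$ fits $R$, then $c(X_i,Y_i)=1$ for all $i$.

Let $\hat y=\mathbf 1\{N_M=0\}$, and let $I$ be the integral in (ii). By Theorem 2(ii), $c(x,y)=\mathbf 1\{y=\hat y(x)\}$ outside a set of volume $O(1/L)$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get
$$
E\,cw\le\int e^{t\psi(\hat y-\eta)}f+O(1/L)\le1+tI+t^2+O(1/L).
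$$
The last three displays give
$$
H-\beta-3\gamma\le tI+t^2+O(1/L).
$$
Taking $t=0$ and $\gamma$ small proves (i). For (ii), take $t=\pm\sqrt{\beta-H+3\gamma}$ with $\gamma$ small. If this root exceeds $1$, the bound follows instead from $|I|\le1$. ∎

Apply (ii), with Theorem 2(i), for each fixed $\beta>H$. It follows that for every thin family and all small models,
$$
\int\psi\,\mathbf 1\{N_M=0\}f\simeq\int\psi\,\eta f. \tag{B.2}
$$

**Theorem 4.** *Under the assumptions of Section 2.3, the following hold.*

*(i) For every $\varepsilon>0$, w.h.p. every run of Algorithm 1, unrestricted or with any window, returns a fitting model with at most $(H+\varepsilon)m/L$ atoms.*

*(ii) $Z_mL/m\to H$ in probability.*

*(iii) For fixed $\beta\ge H$ and $\varepsilon>0$, w.h.p. every fitting model with at most $\beta m/L$ atoms has error within $2\sqrt{\beta-H}+\varepsilon$ of $\int2\eta(1-\eta)f$.*

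*Proof.* (i) Generate the $X_i$ by rejection sampling from uniform points, accepting $x$ with probability $f(x)/\bar f$. W.h.p. all the $X_i$ occur among the first $n=\lceil2\bar fm\rceil$ points. So Theorem 1 applies to subsets of the sample. Fix its parameters, called here $\varepsilon_0,A,r$.

The second coordinates of the examples are almost surely distinct. Each negative example therefore lies in an allowed box with no positive example, and the algorithm terminates with a fitting model.

Give each chosen atom a cost of one, shared equally among the negatives that it newly covers. Let $Q$ be a dyadic cube of side $2^{-r}$ with $p_Q$ positives and $n_Q$ negatives. Suppose that at least $u\ge n/L^2$ of its negatives are still uncovered. Apply Theorem 1 to $u$ of them and to the positives of $Q$, with
$$
k=\Bigl\lfloor\min\Bigl\{AL,\ \frac{(1-\varepsilon_0)L}{\ln(1+p_Q/u)}\Bigr\}\Bigr\rfloor .
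$$
Since $p_Q/u\le L^2$, this $k$ tends to infinity uniformly. The box obtained lies in $Q$, so it contains no positive example at all. The next greedy atom therefore covers at least $k$ new negatives.

Number the negatives of $Q$ in the reverse order of their covering. If $u\ge n/L^2$, the $u$th one pays at most
$$
\frac{1+o(1)}{L}\Bigl(\frac1A+\frac{\ln(1+p_Q/u)}{1-\varepsilon_0}\Bigr).
$$
The remaining negatives of all the cubes pay at most $2^{rd}n/L^2=o(m/L)$ together. Also,
$$
\sum_{u=1}^{n_Q}\ln\Bigl(1+\frac{p_Q}u\Bigr)=\ln\binom{n_Q+p_Q}{p_Q}\le(n_Q+p_Q)\,h\Bigl(\frac{p_Q}{n_Q+p_Q}\Bigr).
$$
By the law of large numbers, the sum of the right side over $Q$, divided by $m$, tends in probability to a limit $H_r$. This limit is the entropy of $Y$ given the cube containing $X$. Martingale convergence gives $H_r\to H$ as $r\to\infty$. Taking $r$ and $A$ large and $\varepsilon_0$ small proves (i).

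(ii) The upper bound is (i). The lower bound follows from Theorems 2(i) and 3(i).

(iii) The difference between the two errors is $\int(1-2\eta)(\mathbf 1\{N_M=0\}-\eta)f$. Apply Theorems 2(i) and 3(ii), after increasing $\beta$ slightly if it is zero. ∎

### B.2 The law of the misses

The next theorem says that few atoms of a small model can be predicted from the others.

**Theorem 5.** *Let $\Psi$ be thin. Suppose a nonrandom rule assigns to each code of a model $M'$ and each $\psi\in\Psi$ a list of at most $m\ell^{d-4/3}$ codes of boxes. Fix $\varepsilon>0$. Then w.h.p., for every small $M$, every $M'\subseteq M$ and every $\psi\in\Psi$, fewer than $\varepsilon m/L$ atoms of $M\setminus M'$ have their code on the list of $(M',\psi)$.*

*Proof.* If $H=0$, a small model has fewer than $\varepsilon m/L$ atoms in all. Otherwise we may assume $\varepsilon<H$.

Consider the nonrandom family of all models with at most $(H+\delta_m)m/L$ atoms that violate the conclusion. In such a model, select $z=\lceil\varepsilon m/L\rceil$ listed atoms outside $M'$. Its code is determined by the following choices.

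- The codes of the unselected atoms. By Theorem 2(i) there are at most $e^{(H-\varepsilon)m+o(m)}$ possibilities.
- The function $\psi$, and which unselected atoms form $M'$. There are $e^{o(m)}$ possibilities.
- A multiset of $z$ codes from the list. As in (B.1), there are at most $\exp\bigl(\varepsilon(1-\tfrac1{3(d-1)})m+o(m)\bigr)$ possibilities.

The product is $e^{\beta m+o(m)}$ with $\beta=H-\varepsilon/(3(d-1))<H$. By Theorem 3(i), w.h.p. no model of the family fits $R$. ∎

**Theorem 6.** *For every $\varepsilon>0$ there are a measurable set $S\subseteq\{\eta>0\}$ and a constant $C_0\ge1$ with the following properties. First, $P(\eta(X)>0,\ X\notin S)\le\varepsilon$. Second, the points of $S$ that lie in some box of volume at least $C_0L/m$ with no positive example are contained in a set whose volume tends to $0$ in probability.*

*Proof.* Let $G=\{f\eta\ge c\}$, and let $r\le1$ be a power of two. Let $S$ consist of the $x\in G$ such that $|G\cap B|\ge|B|/2$ for every box $B$ with a corner at $x$ whose sides are powers of two not exceeding $r$. By the strong density theorem, the first property holds if $c>0$ and then $r$ are small enough.

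Let $t$ be the integer with $2^{-t}\le(r/4)^dC_0L/m<2^{1-t}$. Suppose $x$ lies in a box of volume at least $C_0L/m$. That box contains an open box with a corner at $x$ whose sides are powers of two, at most $r$, and at least $r/4$ times the original sides. By repeatedly halving one side, we can make its volume exactly $2^{-t}$.

For a given $x$ there are at most $2^d(t+1)^{d-1}=O(e^L)$ such corner boxes. If $x\in S$, each contains no positive example with probability at most $\exp(-mc2^{-t}/2)$. This is at most $e^{-2L}$ when $C_0$ is large. Now apply Fubini's theorem and Markov's inequality. ∎

Fix a constant $C\ge1$. Call an atom, or its code, *regular* if $\nu(B)\le CL/m$ and $i_1(B)\ge s$. Since $H<1$, the regular atoms of a small model satisfy $\sum\nu(B)\le C$.

Let $\mathcal F_i$ be the $\sigma$-algebra on $\Omega$ generated by the first $i$ binary digits of $x_1$ and by $x_2,\dots,x_d$. Let $E_i$ be conditional expectation on $\mathcal F_i$ for Lebesgue measure. With sums over the regular atoms of $M$, define
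$$
\lambda_B=E_{i_1(B)-s}\mathbf 1_{B^-},\qquad\tilde N_M=\sum_B\mathbf 1_{B^-},\qquad\Lambda_M=\sum_B\lambda_B .
$$
Thus $\lambda_B$ spreads the atom along the first axis. We have $0\le\lambda_B\le2^{-s}$ and $\int\tilde N_M=\int\Lambda_M\le C$. Since $q\le2^s$, the function $\mathbf 1_{B^-}$ is $\mathcal F_{i_1(B)+s}$-measurable.

A function $\chi:\Omega\to[-1,1]$ is *coarse for $M$* if it is $\mathcal F_{i_1(B)-s}$-measurable for every regular $B\in M$. Constants in $[-1,1]$ are always coarse.

**Theorem 7.** *(i) The functions $\Lambda_M$ of small models belong to a nonrandom set with $e^{o(m)}$ members.*

*(ii) Fix $k\ge0$ and a thin family $\Psi$. For small $M$, $\psi\in\Psi$ and $\chi$ coarse for $M$,*
$$
\int\chi\psi\,\mathbf 1\{\tilde N_M=k\}\simeq\int\chi\psi\,\rho_k(e^{-\Lambda_M}).
$$

*Proof.* (i) Each $\lambda_B$ is a combination of at most two indicators of sets $J\times I_2^-\times\dots\times I_d^-$, where $J$ is a dyadic interval of length $2^{s-i_1}$. The coefficients are multiples of $2^{-s}/q$ in $[0,1]$. Counting as in Theorem 2, there are at most $m2^{-s}\ell^{O(1)}$ such sets. The total coefficient of each in $\Lambda_M$ takes $m^{O(1)}$ values. So there are at most $\exp(m2^{-s}\ell^{O(1)})=e^{o(m)}$ functions.

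(ii) We drop the subscript $M$ and proceed in four steps.

*Few boxes sample a function unevenly.* Let $|G|\le1$, and put $\nabla_iG=E_{i+s}G-E_{i-s}G$ for $i\ge s$. Orthogonality of martingale differences gives
$$
\sum_{i\ge s}\int(\nabla_iG)^2\le2s .
$$
Fix $\varepsilon>0$. Call a regular code with first level $i$ *uneven for $G$* if $\int_{B^-}|\nabla_iG|>\varepsilon\nu(B)$. By the Cauchy–Schwarz inequality, such a code has $\int_{B^-}(\nabla_iG)^2\ge\varepsilon^22^{-\ell}$.

A given point lies in $B^-$ for at most $\ell^{d-2}L^{O(1)}$ regular codes with first level $i$. Indeed, the sum of the levels takes $O(\ln L)$ values, the levels $i_2,\dots,i_{d-1}$ take at most $(\ell+1)^{d-2}$ values, and each endpoint cell then has $O(q)$ positions. The number of uneven codes is therefore at most
$$
\varepsilon^{-2}\,2^\ell\cdot\ell^{d-2}L^{O(1)}\cdot2s\le m\ell^{d-4/3}.
$$

*Almost all atoms sample the others evenly.* For a set $M'$ of regular atoms of $M$, take $G=\psi\,\mathbf 1\{\tilde N_{M'}=0\}$. This function depends only on $\psi$ and the code of $M'$. By Theorem 5, w.h.p. fewer than $\varepsilon m/L$ regular atoms outside $M'$ are uneven for $G$, simultaneously for all $M$, $M'$ and $\psi$.

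Let $B$ be a regular atom of $M$ with first level $i$. Since $\chi$ is $\mathcal F_{i-s}$-measurable,
$$
\int\chi G\,(\mathbf 1_{B^-}-\lambda_B)=\int_{B^-}\nabla_i(\chi G)=\int_{B^-}\chi\,\nabla_iG .
$$
This has absolute value at most $2CL/m$ for an uneven atom and at most $\varepsilon\nu(B)$ for any other. Summing over the regular atoms outside $M'$ gives
$$
\Bigl|\int\chi\psi\,\mathbf 1\{\tilde N_{M'}=0\}\sum_{B\notin M'}(\mathbf 1_{B^-}-\lambda_B)\Bigr|\le3C\varepsilon. \tag{B.3}
$$

*The Poisson identity.* Since (B.3) holds for every $M'$, we may average it. Let $z\in[0,1]$, and leave each regular atom out of $M'$ independently with probability $z$. The probability that $B\notin M'$ and $\tilde N_{M'}(x)=0$ is $z^{\tilde N(x)}$ if $x\in B^-$, and $z^{\tilde N(x)+1}$ otherwise. Also $\sum_B\int\lambda_B\mathbf 1_{B^-}\le2^{-s}C$. Since $\varepsilon$ was arbitrary,
$$
\sup_{0\le z\le1}\Bigl|\int\chi\psi\,\bigl(\tilde Nz^{\tilde N}-\Lambda z^{\tilde N+1}\bigr)\Bigr|\simeq0 .
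$$
The integral is a power series in $z$ whose coefficients have absolute sum at most $2C$.

If a sequence of such series tends to zero on $[0,1]$, then each coefficient tends to zero. To see this, pass to a subsequence along which all the coefficients converge; the limiting series vanishes on $[0,1)$. Hence, for every fixed $j\ge1$,
$$
j\int\chi\psi\,\mathbf 1\{\tilde N=j\}\simeq\int\chi\psi\,\Lambda\,\mathbf 1\{\tilde N=j-1\}. \tag{B.4}
$$

*Solving the identity.* By (i), multiplying the members of $\Psi$ by a fixed bounded function of $\Lambda$, and rescaling, gives another thin family. So (B.4) can be iterated. For any fixed bounded Borel function $\varphi$ that vanishes outside $[0,a]$,
$$
\int\chi\psi\,\varphi(\Lambda)\mathbf 1\{\tilde N=j\}\simeq\int\chi\psi\,\varphi(\Lambda)\frac{\Lambda^j}{j!}\mathbf 1\{\tilde N=0\}. \tag{B.5}
$$
Take $\varphi(\lambda)=\rho_k(e^{-\lambda})\mathbf 1\{\lambda\le a\}$ and sum over $0\le j\le j_0$. By Markov's inequality, the left side is within $C/j_0+C/a$ of $\int\chi\psi\,\rho_k(e^{-\Lambda})$. The right side is within $\sum_{j>j_0}a^j/j!$ of
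$$
\int\chi\psi\,\mathbf 1\{\Lambda\le a\}\frac{\Lambda^k}{k!}\mathbf 1\{\tilde N=0\}\simeq\int\chi\psi\,\mathbf 1\{\Lambda\le a\}\mathbf 1\{\tilde N=k\},
$$
where we used (B.5) once more. The last integral is within $C/a$ of $\int\chi\psi\,\mathbf 1\{\tilde N=k\}$. Taking $a$ and then $j_0$ large proves (ii). ∎

**Theorem 8 (Poisson law).** *Under the assumptions of Section 2.3, fix $K\ge1$, integers $k_1,\dots,k_K\ge0$ and a thin family $\Psi$. For all $\psi\in\Psi$ and all separated small models $M_1,\dots,M_K$,*
$$
\int_{\{\eta>0\}}\psi\prod_{j=1}^K\mathbf 1\{N_{M_j}=k_j\}\,f\ \simeq\ \int_{\{\eta>0\}}\psi\prod_{j=1}^K\rho_{k_j}(\eta)\,f .
$$
*For $K=1$ this applies to every small model. Moreover, $\int_{\{\eta=0\}}\mathbf 1\{N_M=0\}f\simeq0$ for every small $M$.*

*Proof.* The last claim is (B.2) with $\psi=\mathbf 1\{\eta=0\}$. For the first, fix $\varepsilon>0$, take $S$ and $C_0$ from Theorem 6, and put $C=2^dC_0$.

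*Removing the rounding.* If $N_M(x)\ne\tilde N_M(x)$, one of three things happens.

- The point $x$ lies in an atom with $\nu(B)>CL/m$. Such a box has volume above $C_0L/m$ and contains no positive example, so Theorem 6 applies.
- It lies in an atom with $\nu(B)\le CL/m$ and $i_1(B)<s$. By Theorem 2(i), at most $m\ell^{d-4/3}$ codes have $i_1<s$. Theorem 5, with this fixed list and $M'=\emptyset$, shows that these atoms have total volume $\simeq0$.
- It lies in $B\setminus B^-$ for a regular atom $B$. These sets have total volume at most $2dC/q$.

Therefore
$$
|S\cap\{N_M\ne\tilde N_M\}|\simeq0. \tag{B.6}
$$

*Identifying the mean.* Put $\zeta=\mathbf 1_S\,\mathrm{sign}(e^{-\Lambda_M}-\eta)$. By Theorem 7(i), the functions $\zeta$ and $\zeta f/\bar f$ range over thin families. Apply in turn Theorem 7(ii) with $k=0$, then (B.6), then (B.2):
$$
\int\zeta e^{-\Lambda_M}f\simeq\int\zeta\,\mathbf 1\{\tilde N_M=0\}f\simeq\int\zeta\,\mathbf 1\{N_M=0\}f\simeq\int\zeta\eta f .
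$$
This says that $\int_S|e^{-\Lambda_M}-\eta|f\simeq0$. The function $\rho_k$ is uniformly continuous on $[0,1]$. So Theorem 7(ii) gives, for every $\chi$ coarse for $M$,
$$
\int_S\chi\psi\,\mathbf 1\{\tilde N_M=k\}f\simeq\int_S\chi\psi\,\rho_k(\eta)f. \tag{B.7}
$$

*Several models.* An atom with width in $[a_j,b_j]$ has its first level in $[a_j,b_j]$. Thus $\tilde N_{M_j}$ is $\mathcal F_{b_j+s}$-measurable. By separation, the function
$$
\chi=\prod_{j<K}\mathbf 1\{\tilde N_{M_j}=k_j\}
$$
is coarse for $M_K$. Use (B.7) to replace the last indicator by $\rho_{k_K}(\eta)$. Absorb this factor into $\psi$, and repeat for $M_{K-1},\dots,M_1$.

Together with (B.6), this proves the formula with $S$ in place of $\{\eta>0\}$. Changing the domain alters each side by at most $\varepsilon$, and $\varepsilon$ was arbitrary. ∎

Theorem 8 also has a form for individual test points. Suppose a measurable learner returns a small model $M$ w.h.p. Take for $\psi$ the nonrandom function $\mathrm{sign}\bigl(P(N_M(x)=k)-\rho_k(\eta(x))\bigr)$, and take expectations. Then
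$$
\int_{\{\eta>0\}}\bigl|P(N_M(x)=k)-\rho_k(\eta(x))\bigr|\,f(x)\,dx\longrightarrow0 .
$$

### B.3 Votes and cut-offs

**Theorem 9.** *Under the assumptions of Section 2.3, let $M_1,\dots,M_K$ be separated small models, and put $\hat\eta=\frac1K\sum_j\mathbf 1\{N_{M_j}=0\}$.*

*(i) Uniformly in $K$, we have $\int(\hat\eta-\eta)^2f\simeq\frac1K\int\eta(1-\eta)f$. The majority vote classifies all of $R$ correctly, and w.h.p. its error is at most $\mathrm{err}^*+K^{-1/2}+o(1)$.*

*(ii) Algorithm 2 runs in time $m^{O(d)}$ and classifies all of $R$ correctly. W.h.p. it uses $O(m/\sqrt L)$ atoms. Its error tends to $\mathrm{err}^*$ in probability.*

*(iii) For fixed $K$, the rule that accepts $x$ when $\sum_jN_{M_j}(x)<K\ln2$ classifies all of $R$ correctly. Its error is $\simeq e_K$, for constants $e_K$ that tend to $\mathrm{err}^*$ as $K\to\infty$.*

*Proof.* (i) Write $\hat y_j=\mathbf 1\{N_{M_j}=0\}$. By (B.2), $\int(\hat y_j-\eta)^2f\simeq\int\eta(1-\eta)f$. By (B.2) and Theorem 8 for two models, $\int(\hat y_i-\eta)(\hat y_j-\eta)f\simeq0$ for $i\ne j$. These relations hold simultaneously for all separated pairs, so they can be averaged for any $K$.

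Thresholding $\hat\eta$ at $1/2$ has excess error at most $2\int|\hat\eta-\eta|f$. This is because $|2\eta-1|\le2|\hat\eta-\eta|$ wherever the rule differs from the Bayes rule. Now use the Cauchy–Schwarz inequality and $\eta(1-\eta)\le1/4$. On the training set the vote is unanimous and correct.

(ii) For large $m$, the intervals used by Algorithm 2 are windows with gaps of at least $2s$. By Theorem 4(i), there is a sequence $\delta_m\to0$ for which w.h.p. all $K$ models are small. They then have at most $Km/L\le m/\sqrt L$ atoms together. Since $K\to\infty$, part (i) applies. For the running time, boxes cut out $O(m^{2d})$ subsets of the sample, and each greedy step can examine all of them.

(iii) Positive training examples have no misses, and negative ones have at least $K$. Put $P_K(u)=P(\mathrm{Poisson}(-K\ln u)<K\ln2)$ for $u>0$, and $P_K(0)=0$.

The rule accepts only finitely many vectors of counts, and each of them has a zero entry. Theorem 8 with $\psi=1-2\eta$ therefore gives the error
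$$
e_K=\int\bigl(\eta+(1-2\eta)P_K(\eta)\bigr)f .
$$
As $K\to\infty$, $P_K(u)$ tends to $1$ for $u>1/2$ and to $0$ for $u<1/2$. Dominated convergence gives $e_K\to\mathrm{err}^*$. ∎

## Appendix C. Algorithms

**Algorithm 1: greedy atomization.** The input is $R$ and, optionally, a window $W$.

1. Start with $M=\emptyset$.
2. Call a box allowed if it contains no positive example and, when $W$ is given, has width in $W$.
3. While some negative example is uncovered, add an allowed box containing the largest number of uncovered negatives. Break ties arbitrarily.

**Algorithm 2: vote of separated atomizations** (for large $m$).

1. Put $K=\lfloor\sqrt L\rfloor$ and $w=\lfloor\ell/(4dK)\rfloor$.
2. For $j=1,\dots,K$, run Algorithm 1 on all of $R$ with the window $[(2j-1)w,\,2jw]$, obtaining $M_j$.
3. Classify $x$ as positive if more than half of the $M_j$ have no miss at $x$.
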